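\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\R}{\mathbb{R}}
\newcommand{\m}{\mathbf{m}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\G}{\mathcal{G}}
\newcommand{\LL}{\mathcal{L}}
\newcommand{\II}{\mathcal{I}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\ess}{\rightsquigarrow}
\newcommand{\pf}[1]{\medskip\noindent{\bf Proof of #1.}}
\newcommand{\qed}{\hfill\rule{.1in}{.1in}\medskip}

\title{Necessary and Sufficient Network Conditions for Computing\\
a Common Fixed Point of Paracontractions in Every Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A group of $m>1$ agents seeks a common fixed point of maps $M_i:\R^n\to\R^n$ which are paracontractions with respect to one norm and share a fixed point. Each agent repeatedly applies its own map to a convex combination of earlier estimates. An exact description is given of the networks on which this succeeds for every norm, every such family, and every starting time and initial condition. Weights may be arbitrarily small and delays may be unbounded, provided that each estimate is used only finitely often and no agent forms the same combination twice. The condition is that the network achieves ordinary consensus and is not evasive. Evasiveness is a property of the weights alone: roughly, almost every estimate can be assigned a set of agents which it reaches only in small doses. The condition is also equivalent to success for the $1$-norm in dimension $2^m-1$, so this one norm is the worst case among all norms in all dimensions. Exact conditions are also found for the $\infty$-norm with $n\ge3$ and for strictly convex norms, and the three conditions are shown to be different.
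\end{abstract}

\section{Introduction}

Suppose that $m>1$ agents, with labels in $\m=\{1,\ldots,m\}$, wish to solve the equations $M_i(x)=x$, $i\in\m$, and that the map $M_i:\R^n\to\R^n$ is known to agent $i$ alone. The subject of this paper is the communication they need when the $M_i$ are paracontractions. Given a norm $\|\cdot\|$ on $\R^n$, a continuous map $M$ is called a \emph{paracontraction} if $\|M(x)-y\|<\|x-y\|$ whenever $y$ is a fixed point of $M$ and $x$ is not. The following maps have this property.
\begin{enumerate}
\item In the $2$-norm, projectors onto closed convex sets and proximal maps of convex functions.
\item In the $1$-norm, maps which act on each coordinate by a scalar paracontraction.
\item In any norm, strict contractions.
\end{enumerate}
The basic fact about such maps, due to \citet{EKN}, makes no demand on the norm.

\begin{thm}\label{ekn}
If $M_1,\ldots,M_m$ are paracontractions with respect to one norm and have a common fixed point, then $x(t+1)=M_{\sigma(t)}(x(t))$ converges to a common fixed point whenever $\sigma$ takes every value in $\m$ infinitely often.
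\end{thm}

\citet{FWM} proposed a distributed counterpart of this iteration, of the form
\begin{equation}\label{sync}
x_i(t+1)=M_i\Big(\sum_{j\in\m}s_{ij}(t)x_j(t)\Big),\qquad i\in\m,\quad t\ge0,
\end{equation}
where $[s_{ij}(t)]$ is a stochastic matrix. Its \emph{neighbor graph} $\mathbb N(t)$ has an arc from $j$ to $i$ when $s_{ij}(t)>0$. They proved convergence for $p$-norms with $1<p<\infty$, assuming that each agent weights itself and its neighbors equally and that every $\mathbb N(t)$ is strongly connected. They closed by asking about asynchronous operation and about necessary conditions on the network. Later work treats repeatedly jointly strongly connected graphs \citep{FM} and asynchronous agents \citep{FLM16}. \citet{FLM19} give necessary conditions and sufficient conditions; in particular, a nonuniform form of strong connectivity is necessary. \citet{PCC} allow an arbitrary norm, under a uniform connectivity assumption.

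We determine exactly when the distributed iteration has the full strength of Theorem~\ref{ekn}, that is, when it converges whatever the norm. The answer involves an obstruction which is absent from Euclidean space. If the unit sphere has a flat face, an agent can cancel a small disturbance at almost no cost in distance to the solution. It therefore matters not only whether information reaches an agent, but also how much of it arrives in a single update. We show that this is the only new obstruction, and that whenever it causes failure in some norm it also causes failure in the $1$-norm.

Two of our tools are borrowed. The first is the random walk which runs backward through the weights. It goes back to Kolmogorov and to \citet{Blackwell}, and has been applied to consensus and constrained consensus by, among others, \citet{BM} and \citet{NL}. The second is the observation that distances to a common fixed point satisfy an averaging inequality \citep{FWM,PCC}. The main new tool is Theorem~\ref{tech}, which constructs, in any norm, concave functions that behave like the coordinates of the $1$-norm.

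\section{The Problem}

We use a model which contains \eqref{sync} and its asynchronous versions. The estimates are indexed by \emph{events} $v=1,2,\ldots$ in order of computation. A \emph{network} consists of an integer $v_0\ge1$, an \emph{owner} $a(v)\in\m$ for each event, and, for each $v>v_0$, weights $s(v,w)\ge0$, $w<v$, which sum to one. Event $v$ \emph{reads} $w$ if $s(v,w)>0$. For a function $f$ of the events we write
\[
Sf(v)=\sum_{w<v}s(v,w)f(w),\qquad v>v_0.
\]
A \emph{run started at} $b\ge v_0$ is a sequence in $\R^n$ in which $x(1),\ldots,x(b)$ are arbitrary and
\begin{equation}\label{iter}
x(v)=M_{a(v)}(z(v)),\qquad z(v)=Sx(v),\qquad v>b.
\end{equation}
Two assumptions are made throughout.
\begin{enumerate}
\item[(A1)] Each event is read by only finitely many events.
\item[(A2)] Distinct events with the same owner have distinct weight vectors $s(v,\cdot)$.
\end{enumerate}
The first says that old information is eventually discarded, as in the totally asynchronous model of \citet{BT}. The second forbids an agent to repeat a computation verbatim. Both hold for \eqref{sync}, where $x_i(t)$ is event $mt+i$, also written $(i,t)$. Both hold for the iteration of Theorem~\ref{ekn}, where $s(v,v-1)=1$.

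Call a network \emph{convergent for} a given norm on $\R^n$ if, for every family of paracontractions $M_i$, $i\in\m$, in that norm with a common fixed point, every run converges to a common fixed point. The problem is to decide this from the owners and weights.

The \emph{walk} from $v$ jumps to $w$ with probability $s(v,w)$ and continues in the same way until it reaches $[1,v_0]$. Let $H_A(v)$ be the probability that it visits a set of events $A$, its starting point included. The \emph{influence} of $A$ is
\[
\pi(A)=\liminf_{v\to\infty}H_A(v).
\]
A set $N$ is \emph{negligible} if $\pi(N\cap(b,\infty))\to0$ as $b\to\infty$. We write $f\ess c$ if $\{v:|f(v)-c|>\epsilon\}$ is negligible for each $\epsilon>0$. When the influences of single events are bounded away from zero, the negligible sets are just the finite sets and $\ess$ is ordinary convergence.

A network is \emph{consensual} if every scalar run with all $M_i$ equal to the identity converges. For \eqref{sync} this is ergodicity of the backward products of the weight matrices.

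Let $\II$ be the family of nonempty proper subsets of $\m$. A \emph{tagging} assigns to some of the events $v>v_0$ a tag $\tau(v)\in\II$ with $a(v)\notin\tau(v)$. It is \emph{complete} if the untagged events form a negligible set. One may think of the tag $I$ as a dye which spreads by averaging and is removed by the agents in $I$. Its concentration is
\begin{equation}\label{dye}
u_I(v)=\begin{cases}
0&\text{if $v\le v_0$ or $a(v)\in I$,}\\
1&\text{if $\tau(v)=I$,}\\
Su_I(v)&\text{otherwise.}
\end{cases}
\end{equation}
Thus $u_I(v)$ is the probability that the walk from $v$ meets an event tagged $I$ before it meets one owned by a member of $I$. The \emph{dose} at $v>v_0$ is the amount of dye removed there,
\[
d(v)=\sum_{I\ni a(v)}Su_I(v).
\]
A network is \emph{evasive} if for every $\epsilon>0$ it has a complete tagging for which $\{v:d(v)>\epsilon\}$ is negligible. Here is the main result.

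\begin{thm}\label{main}
For a network satisfying (A1) and (A2), the following are equivalent.
\begin{enumerate}
\item It is convergent for every norm on $\R^n$, for every $n$.
\item It is convergent for the $1$-norm on $\R^{2^m-1}$.
\item It is consensual and not evasive.
\end{enumerate}
\end{thm}

Theorem~\ref{ekn} is a special case. There every event has influence one, and a tag $I$ produces a dose of at least one at the next update by a member of $I$. Theorem~\ref{main} also yields graph conditions which put no bound on the time between communications.

\begin{cor}\label{graphs}
In \eqref{sync}, suppose that all $s_{ii}(t)$ are positive and that all positive weights are at least some $\gamma>0$.
\begin{enumerate}
\item Suppose each arc of each $\mathbb N(t)$ lies on a directed cycle of $\mathbb N(t)$, as it does when links are bidirectional. Then the network is convergent for every norm if and only if the arcs which occur infinitely often form a strongly connected graph.
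\item If for infinitely many $t$ the graphs $\mathbb N(t),\ldots,\mathbb N(t+2m-3)$ are all strongly connected, then the network is convergent for every norm.
\end{enumerate}
\end{cor}

The same method shows how much of the condition in Theorem~\ref{main} is needed for the other $p$-norms. Let $E_i$ be the set of events owned by agent $i$. Call a network \emph{inclusive} if no $E_i$ is negligible. Next, given disjoint nonempty sets $I_1,I_2\subset\m$, let the agents in $I_1$ hold the value $0$ and those in $I_2$ the value $1$, while the others average:
\begin{equation}\label{stub}
h(v)=\begin{cases}
0&\text{if $v\le v_0$ or $a(v)\in I_1$,}\\
1&\text{if $v>v_0$ and $a(v)\in I_2$,}\\
Sh(v)&\text{otherwise.}
\end{cases}
\end{equation}
Call the network \emph{polarizable} if $h-Sh\ess0$ for some choice of $I_1,I_2$.

\begin{thm}\label{other}
Consider a network satisfying (A1) and (A2).
\begin{enumerate}
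\item It is convergent for a given strictly convex norm, such as a $p$-norm with $1<p<\infty$, if and only if it is consensual and inclusive.
\item If it is convergent for a norm which is not strictly convex, then it is consensual, inclusive and not polarizable.
\item These last three properties are sufficient for the $\infty$-norm on $\R^n$, $n\ge3$.
\end{enumerate}
\end{thm}

The three conditions differ already for the synchronous iteration with three agents.

\begin{prop}\label{examples}
There are networks of the form \eqref{sync} with $m=3$ of each of the following kinds.
\begin{enumerate}
\item Each agent weights itself and its neighbors equally, and the network is convergent for a norm exactly when that norm is strictly convex.
\item The weight matrices are symmetric, and the network is convergent for all strictly convex norms and for the $\infty$-norm with $n\ge3$, but not for the $1$-norm on $\R^7$.
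\end{enumerate}
\end{prop}

These results are proved in the next section.

\section{Analysis}

We begin with the walk. By (A1), for each $b\ge v_0$ we can fix $b^+>b$ such that events after $b^+$ read only events after $b$. In particular $\limsup Sf\le\limsup f$ for every real function $f$. Negligible sets are a discrete version of the minimally thin sets of potential theory, and the second assertion below is the corresponding fine limit theorem; compare \citet{Doob}.

\begin{lem}\label{walk}
Suppose the network is consensual.
\begin{enumerate}
\item $\pi$ is countably subadditive. Hence a finite union of negligible sets is negligible.
\item If $f$ is bounded and $f(v)\le Sf(v)$ for all large $v$, then $f\ess\limsup f$.
\item If $N$ is not negligible, then $H_{N\cap(b,\infty)}(v)\to1$ as $v\to\infty$, for every $b$.
\end{enumerate}
\end{lem}

\pf{Lemma~\ref{walk}}
If $A$ is finite, then $H_A(v)=SH_A(v)$ for large $v$, so $H_A$ converges. Thus $\pi$ is subadditive on finite sets. Now let $A$ be arbitrary and $c<\pi(A)$. Choose $b\ge v_0$ with $H_A\ge c$ on $(b,\infty)$. Every walk from $v>b^+$ passes through $(b,b^+]$, so $\pi(A\cap[1,b^+])\ge c$. Hence $\pi(A)$ is the supremum of the influences of the finite subsets of $A$, and Assertion~1 follows.

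For Assertion~2, let $c=\limsup f$ and $\epsilon,\delta>0$. The set where $f>c+\epsilon$ is finite. Choose $b$ so that $f\le c+\delta$ and $f\le Sf$ on $(b,\infty)$, and let $A=\{v>b^+:f(v)<c-\epsilon\}$. Stopping the walk when it enters $A$ or $[1,b^+]$ gives
\[
f(v)\le c+\delta-\epsilon H_A(v),\qquad v>b^+.
\]
Passing to a subsequence on which $f\to c$, we get $\pi(A)\le\delta/\epsilon$. Since $\delta$ is arbitrary, the set where $f<c-\epsilon$ is negligible.

Finally, Assertion~2 applies to $1-H_{N\cap(b,\infty)}$. This function vanishes on a set which is not negligible, so its upper limit is zero.
\qed

Write $\F_i$ for the set of fixed points of $M_i$, and $\F=\bigcap_i\F_i$. These sets are closed, and
\begin{equation}\label{between}
y,\tilde y\in\F_i\quad\text{and}\quad\|y-w\|+\|w-\tilde y\|\le\|y-\tilde y\|
\qquad\Longrightarrow\qquad w\in\F_i .
\end{equation}
Indeed, if $w\notin\F_i$, then $M_i(w)$ would violate the triangle inequality. This is the usual proof that $\F_i$ is convex. We shall need the full strength of \eqref{between}, which is known as $d$-convexity \citep{BMS}. The next lemma describes a run which fails.

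\begin{lem}\label{limit}
Suppose the network is consensual, $\F\ne\emptyset$, and some run does not converge to a point of $\F$. After a translation of $\R^n$, $0\in\F$ and there are a number $r>0$ and a nonempty compact set $\LL$ with the following properties, where $\G_i=\{x\in\F_i:\|x\|=r\}$ and the distance to the empty set is $\infty$.
\begin{enumerate}
\item The run is bounded, and $\limsup\|x(v)\|=\limsup\|z(v)\|=r$.
\item $\dist(z(v),\G_{a(v)})\ess0$, $\dist(x(v),\G_{a(v)})\ess0$ and $\dist(x(v),\LL)\ess0$.
\item If $\phi$ is continuous and $\phi(x(v))\ess c$, then $\phi=c$ on $\LL$.
\item $\LL\subset\bigcup_i\G_i$, and $sp\notin\F$ whenever $p\in\LL$ and $0<s\le1$.
\item If the network is inclusive, then $\LL$ meets every $\G_i$.
\end{enumerate}
\end{lem}

\pf{Lemma~\ref{limit}}
For $y\in\F$ put $f_y(v)=\|x(v)-y\|$. After the start of the run,
\begin{equation}\label{fejer}
f_y(v)\le\|z(v)-y\|\le Sf_y(v).
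\end{equation}
So the run is bounded and, by Lemma~\ref{walk}, $f_y\ess r(y)$, where $r(y)=\limsup f_y$. The function $r(\cdot)$ is continuous and tends to infinity with $\|y\|$, so it has a minimizer on $\F$. Move the origin there and put $r=r(0)$. Then $r>0$, since the run does not converge to $0$. Assertion~1 follows from \eqref{fejer}, as does $\|z(v)\|\ess r$.

The continuous function $z\mapsto\big|\|z\|-r\big|+\big|\|M_i(z)\|-r\big|$ vanishes exactly on $\G_i$. Compactness therefore gives $\dist(z(v),\G_{a(v)})\ess0$. The same holds for $x(v)$, because $M_i$ does not increase the distance to $\G_i$.

Let $\LL$ consist of the points $p$ such that $\{v:\|x(v)-p\|<\epsilon\}$ is negligible for no $\epsilon>0$. This set is compact and satisfies Assertion~3. By a finite covering argument, the events at which $x(v)$ lies in a given compact set disjoint from $\LL$ form a negligible set. Since the set of all events is not negligible, $\LL\ne\emptyset$ and $\dist(x(v),\LL)\ess0$.

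Assertions~2 and~3 give $\LL\subset\bigcup_i\G_i$. Assertion~3 also gives $r(y)=\|p-y\|$ for $p\in\LL$ and $y\in\F$. If $sp\in\F$ with $0<s\le1$, then $r(sp)=(1-s)r<r$, contrary to the choice of the origin. Finally, if $\LL\cap\G_i=\emptyset$, then Assertion~2 makes $E_i$ negligible.
\qed

To convert such a run into a tagging, we need functions on $\R^n$ which dominate the dye concentrations. They are supplied by our main technical result, in which the network plays no part.

\begin{thm}\label{tech}
Let $M_i$, $i\in\m$, be paracontractions in an arbitrary norm, with $0\in\F$. Let $r>0$ and $\G_i=\{x\in\F_i:\|x\|=r\}$. Let $\LL\subset\bigcup_i\G_i$ be a compact set such that $sp\notin\F$ for $p\in\LL$ and $0<s\le1$. Then for each $\epsilon\in(0,1)$ there are concave functions $g_I:\R^n\to\R$, $I\in\II$, such that
\begin{enumerate}
\item $g_I(x)\ge0$ whenever $\|x\|\le r$;
\item $g_I(M_j(x))\ge g_I(x)$ for all $x$ and all $j\notin I$;
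\item $g_I\le\epsilon$ on $\G_i$ for all $i\in I$;
\item $\max_{I\in\II}g_I>1$ on $\LL$.
\end{enumerate}
\end{thm}

We defer its proof and first deduce the main result.

\pf{Theorem~\ref{main}}
Statement~1 obviously implies Statement~2.

\smallskip\noindent\emph{Statement 3 implies Statement 1.}
Suppose the network is consensual and that, for some norm and some family with $\F\ne\emptyset$, a run fails to converge to a point of $\F$. We show that the network is evasive. Fix $\epsilon\in(0,1/2)$ and apply Lemma~\ref{limit} and Theorem~\ref{tech}. The $g_I$ are continuous. Hence there is a $b$, later than the start of the run, such that
\[
f_I(v):=g_I(x(v))+\epsilon\ge0,\qquad v>b,\quad I\in\II.
\]
For the same reason there is a negligible set $N\supset[1,b^+]$ such that for $v\notin N$,
\begin{equation}\label{good}
\max_I g_I(x(v))>1,\qquad\text{and}\qquad
g_I(x(v)),\ g_I(z(v))\le2\epsilon\quad\text{whenever }a(v)\in I.
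\end{equation}
Tag each $v\notin N$ with a set $I$ for which $g_I(x(v))>1$. By \eqref{good}, $a(v)\notin I$, so this is a complete tagging.

Concavity gives $Sf_I(v)\le g_I(z(v))+\epsilon$ for $v>b$. If $a(v)\notin I$, the right side is at most $f_I(v)$ by Assertion~2 of Theorem~\ref{tech}. Also $u_I=0$ on $[1,b^+]$, and $f_I>1$ at events tagged $I$. Induction in \eqref{dye} now shows that $u_I\le f_I$ on $(b,\infty)$. Therefore, if $v\notin N$ and $a(v)\in I$,
\[
Su_I(v)\le Sf_I(v)\le g_I(z(v))+\epsilon\le3\epsilon .
\]
Thus $d\le3\cdot2^m\epsilon$ outside $N$. Since $\epsilon$ is arbitrary, the network is evasive.

\smallskip\noindent\emph{Statement 2 implies Statement 3.}
Identity maps show that the network is consensual. Suppose it is also evasive. We construct a failing run in four steps.

\emph{Step 1: a single tagging.} We claim that there are a tagging $\tau$, an event $b_1\ge v_0$ and a set $N$ such that
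\begin{equation}\label{single}
\pi(N)\le\tfrac12,\qquad\text{every $v>b_1$ outside $N$ is tagged},\qquad
d(v)\to0\ \text{ as }v\to\infty,\ v\notin N .
\end{equation}
If some $E_i$ is negligible, take $N=E_i\cap(b_1,\infty)$ with $b_1$ large, and give every other event after $b_1$ the tag $\{i\}$.

Otherwise, for each $k\ge1$ take a tagging $\tau^k$, with concentrations $u_I^k$ and doses $d^k$, and a negligible set $N_k$ outside which all events are tagged and $d^k\le2^{-k}$. Choose $v_0\le b_1<b_2<\cdots$ so that $\pi(N_k\cap(b_k,\infty))\le2^{-k-1}$ and, for $k\ge2$,
\[
1-H_{E_i\cap(b_{k-1},\infty)}(w)\le2^{-k}
\]
for all $i$ and all $w$ read by events after $b_k$. Lemma~\ref{walk} makes this possible, and shows that $N=\bigcup_k(N_k\cap(b_k,\infty))$ has $\pi(N)\le1/2$. Let $\tau$ agree with $\tau^k$ on $(b_k,b_{k+1}]$. Suppose $v$ lies in this interval, $k\ge2$, and $v$ reads $w$. A tag met by the walk from $w$ comes from $\tau^k$, or comes from $\tau^{k-1}$, or lies in $[1,b_{k-1}]$. Hence $u_I(w)\le u^k_I(w)+u_I^{k-1}(w)+2^{-k}$, and so $d(v)\le d^k(v)+d^{k-1}(v)+2^{m-k}$. This proves \eqref{single}.

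\emph{Step 2: a clock.} The maps may not depend on the event, so we record the event in one coordinate. Put $b=b_1^+$. Choose positive numbers $c(1),c(2),\ldots$ in turn, linearly independent over the countable field generated by the weights, with
\[
c(v)<\tfrac12\bar c(v),\qquad\text{where }\bar c(v)=Sc(v),\qquad v>b.
\]
Each choice excludes only countably many values. The sequence is bounded and $\limsup c\le\frac12\limsup c$, so $c$ and $\bar c$ tend to zero. By (A2), the numbers $\bar c(v)$ belonging to one agent are distinct. We can therefore choose continuous functions $\varphi_v:\R\to[0,1]$, $v>b$, such that $\varphi_v(\bar c(v))=1$, the support of $\varphi_v$ lies in $(\bar c(v)/2,2\bar c(v))$, and the supports belonging to one agent are disjoint.

\emph{Step 3: the maps.} Write points of $\R^{2^m-1}$ as $(\xi,c)$, where $c\in\R$ and $\xi=\sum_{I\in\II}\xi_Ie_I$. Let $P_i$ set to zero the coordinates $\xi_I$ with $i\in I$, and let $\alpha_i(\xi)=\|\xi-P_i\xi\|_1$. With $v$ ranging over the events of $E_i$ after $b$, define
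\[
M_i(\xi,c)=\Big(P_i\xi+\sum_{v\notin N}\varphi_v(c)\min\{\alpha_i(\xi),d(v)\}\,e_{\tau(v)},\ \
c\sum_v\varphi_v(c)\frac{c(v)}{\bar c(v)}\Big).
\]
The sums are locally finite where $c\ne0$, and at most one term of each is nonzero at any point. By \eqref{single}, $M_i$ is continuous at $c=0$ as well. Every point $y=(\zeta,0)$ with $P_i\zeta=\zeta$ is fixed, and for such $y$,
\[
\|(\xi,c)-y\|_1=\|P_i\xi-\zeta\|_1+\alpha_i(\xi)+|c|.
\]
Applying $M_i$ reduces this distance by at least $|c|/2$ if $c\neq0$, and by $\alpha_i(\xi)$ if $c=0$. So $M_i$ has no other fixed points and is a paracontraction. Each $I\in\II$ is nonempty, so $\F=\{0\}$.

\emph{Step 4: the run.} Start at $b$. For $v\le b$ let $x(v)=(\xi(v),c(v))$, with $\xi(v)=e_{\tau(v)}$ if $v$ is tagged and $\xi(v)=0$ otherwise. The last coordinate of $x(v)$ is then $c(v)$ for all $v$. The remaining coordinates satisfy
\[
0\le\xi_I(v)\le u_I(v),\qquad\|\xi(v)\|_1\le1 .
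\]
This follows by induction, because $M_{a(v)}$ adds no more mass than it removes, and adds it only to the coordinate $\tau(v)$, for which $u_{\tau(v)}(v)=1$. Consequently $\alpha_{a(v)}(S\xi(v))\le d(v)$. Thus at each $v>b$ outside $N$ all of the removed mass is put back, and $\|\xi(v)\|_1=\sum_ws(v,w)\|\xi(w)\|_1$. A second induction gives $\|\xi(v)\|_1\ge1-H_N(v)$ for $v>b_1$. Hence $\limsup\|x(v)\|_1\ge1-\pi(N)\ge1/2$, and the run does not converge to the only common fixed point.
\qed

We turn to Theorem~\ref{tech}. Each $g_I$ will be obtained by lowering the norm slightly along a compact set of points fixed by the agents outside $I$.

\begin{lem}\label{dent}
In the setting of Theorem~\ref{tech}, let $I\in\II$ and $\theta\in(0,1)$. Let $Q\subset\bigcap_{j\notin I}\F_j$ be compact, with $\theta q\notin\F_i$ for all $q\in Q$ and $i\in I$. Then there is a concave function $g_I$ which satisfies Assertions~1 and~2 of Theorem~\ref{tech}, is at most $2(n+3)\theta$ on $\G_i$ for $i\in I$, and is at least $2$ at each point of norm $r$ of the form $tq$ with $q\in Q$, $t\ge1$.
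\end{lem}

\pf{Lemma~\ref{dent}}
Let $K\subset\R^{n+2}$ be the convex hull of the origin and the points $(q,\|q\|,1)$, $q\in Q$. It is compact. If $(w,\beta,\mu)\in K$, then $\beta\ge\|w\|$, $0\le\mu\le1$, and $w\in\F_j$ for all $j\notin I$. For $\eta>0$ put
\[
\Psi_\eta(x)=\min_{(w,\beta,\mu)\in K}\big(\|x-w\|+\beta-\eta\mu\big).
\]
This function is convex, $\Psi_\eta(x)\le\|x\|$, and $\Psi_\eta(M_j(x))\le\Psi_\eta(x)$ for $j\notin I$. The point $(q,\|q\|,1)$ shows that $\Psi_\eta(tq)\le\|tq\|-\eta$ for $t\ge1$. So $g_I=2(r-\Psi_\eta)/\eta$ has all the required properties, provided that
\begin{equation}\label{lower}
\Psi_\eta\ge r-(n+3)\theta\eta\quad\text{on }\G_i,\qquad i\in I.
\end{equation}

Suppose \eqref{lower} fails for every $\eta>0$. Then for some $i\in I$ there are $\eta_k\to0$, $x_k\in\G_i$ and $(w_k,\beta_k,\mu_k)\in K$ with
\[
0\le\|x_k-w_k\|+\beta_k-r<\eta_k\big(\mu_k-(n+3)\theta\big).
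\]
A limit point gives $x\in\G_i$ and $(w,\beta,\mu)\in K$ with $\|x-w\|+\beta=\|x\|$ and $\mu\ge(n+3)\theta$. By Carath\'eodory's theorem, $(w,\beta,\mu)=\sum_{l=1}^{n+3}\lambda_l(q_l,\|q_l\|,1)$ with $\lambda_l\ge0$ and $q_l\in Q$. One coefficient, say $\lambda_1$, is at least $\theta$. Moreover
\[
\|\lambda_1q_1\|+\|x-\lambda_1q_1\|\le\|x-w\|+\sum_l\lambda_l\|q_l\|=\|x\|.
\]
Since $0,x\in\F_i$, \eqref{between} gives $\lambda_1q_1\in\F_i$. By convexity $\theta q_1\in\F_i$, a contradiction.
\qed

\pf{Theorem~\ref{tech}}
Put $\theta=\epsilon/(2n+6)$. We construct compact sets $\LL=\LL_{m-1}\supset\cdots\supset\LL_0$ such that
\begin{equation}\label{few}
\text{for each }p\in\LL_k,\quad\theta^kp\text{ lies in at most $k$ of the sets }\F_1,\ldots,\F_m .
\end{equation}
For $k=m-1$ this holds by hypothesis. Suppose it holds for some $k\ge1$. For each $I$ with $m-k$ elements let
\[
Q_I=\theta^{k-1}\LL_k\cap\bigcap_{j\notin I}\F_j .
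\]
If $q\in Q_I$, then $\theta q$ lies in the $k$ sets $\F_j$, $j\notin I$, and so by \eqref{few} it lies in no $\F_i$ with $i\in I$. Let $g_I$ be the function which Lemma~\ref{dent} provides for $Q_I$. It satisfies Assertions~1--3. Put
\[
\LL_{k-1}=\{p\in\LL_k:\ g_I(p)\le1\text{ for all $I$ with $m-k$ elements}\}.
\]
If $p\in\LL_k$ and $\theta^{k-1}p$ lies in $k$ of the $\F_j$, then $\theta^{k-1}p\in Q_I$ for one of these $I$, and $g_I(p)\ge2$. Hence $\LL_{k-1}$ satisfies \eqref{few} with $k-1$ in place of $k$. Since $\LL\subset\bigcup_j\F_j$, the set $\LL_0$ is empty, which is Assertion~4.
\qed

The proof of Theorem~\ref{other} requires two further lemmas. The first says that on a consensual, inclusive network a run can fail only by using a flat part of the sphere.

\begin{lem}\label{flat}
In the setting of Lemma~\ref{limit}, suppose the network is inclusive. Then for each $p\in\LL$ there are $i\in\m$ and $q\in\G_i$ with $p\notin\F_i$ and $\|p+q\|=2r$.
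\end{lem}

\pf{Lemma~\ref{flat}}
The set $I=\{i:p\notin\F_i\}$ is nonempty because $p\notin\F$. Suppose the assertion is false. By compactness there are open sets $O_i\supset\G_i$, $i\in I$, and $\eta>0$ such that $\|x+p\|\le\|x\|+r-\eta$ on $O_i$. Convexity of $s\mapsto\|x+sp\|$ then gives
\begin{equation}\label{slope}
\|x-sp\|\ge\|x\|-s(r-\eta),\qquad x\in O_i,\quad s\ge0.
\end{equation}
Choose $\kappa>0$ so small that, for each $i\in I$, the compact set $\{x\notin O_i:\big|\|x\|-r\big|\le\kappa\}$ misses $\F_i$. Decrease $\eta$ so that $\|M_i(x)\|\le\|x\|-\eta$ on this set. Define the convex functions
\[
\Psi(x)=\min_{0\le s\le1}\big(\|x-sp\|+s(r-\eta)\big),\qquad\Theta(x)=\max\{\Psi(x),r-\kappa\}.
\]
We have $\|x\|-\eta\le\Psi(x)\le\|x\|$ everywhere, and $\Psi(x)=\|x\|$ on $O_i$ by \eqref{slope}. So $\Psi(M_i(x))\le\|M_i(x)\|\le\Psi(x)$ whenever $i\in I$ and $\big|\|x\|-r\big|\le\kappa$. If $j\notin I$, the segment $[0,p]$ lies in $\F_j$, so $\Psi(M_j(x))\le\Psi(x)$ for all $x$. Since $\Theta=r-\kappa$ on the ball of radius $r-\kappa$, it follows that
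\[
\Theta(M_j(x))\le\Theta(x),\qquad j\in\m,\quad\|x\|\le r+\kappa.
\]
Thus $f(v)=\Theta(x(v))$ satisfies $f\le Sf$ for large $v$. By Lemmas~\ref{walk} and~\ref{limit}, $\Theta$ is constant on $\LL$. But $\Theta(p)<r$, whereas $\Theta=r$ on the nonempty set $\LL\cap\G_i$ for $i\in I$.
\qed

The second lemma is an elementary fact about $d$-convex sets. By a \emph{diagonal} we mean a line spanned by a vector in $\{-1,1\}^n$.

\begin{lem}\label{cube}
If $M_i$ is a paracontraction in the $\infty$-norm on $\R^n$, $n\ge3$, and $0\in\F_i$, then $\F_i$ equals $\R^n$ or lies in a diagonal.
\end{lem}

\pf{Lemma~\ref{cube}}
Let $e_k$ be the $k$th unit vector. By \eqref{between},
\begin{equation}\label{bulge}
y\pm w\in\F_i\ \Longrightarrow\ y+te_k\in\F_i\quad\text{for }|t|\le\|w\|_\infty-|w_k|.
\end{equation}
If $\F_i$ lies in no diagonal, its span contains a vector $w$ with $|w_k|<\|w\|_\infty$ for some $k$. Applying \eqref{bulge} at a relative interior point shows that the span contains $e_k$, and then that it contains all the other unit vectors. So $\F_i$ has an interior point. If $\F_i\ne\R^n$, some Euclidean ball in $\F_i$ touches the boundary at a point $y$. The outer normal $\nu$ of this ball at $y$ satisfies $\nu'(x-y)\le0$ on $\F_i$, where prime denotes transpose. Pick $k$ with $\nu_k\ne0$. Since $n\ge3$, there is a $w$ with $\nu'w=0$, $w_k=0$ and $\|w\|_\infty=1$. For small $t>0$ the points $y-t^{3/2}\nu\pm tw$ lie in the ball. By \eqref{bulge} the points $y-t^{3/2}\nu\pm te_k$ lie in $\F_i$, yet one of them violates $\nu'(x-y)\le0$.
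\qed

\pf{Theorem~\ref{other}}
Suppose the network is convergent for some norm. Identity maps show that it is consensual. If $E_i$ were negligible, we could choose $b\ge v_0$ so that $A=E_i\cap(b,\infty)$ has $\pi(A)<1$. Let $M_i=0$, let the other maps be the identity, and start at $b$ with all states equal to some $y\ne0$. Then $x(v)=(1-H_A(v))y$ does not tend to zero. So the network is inclusive.

\smallskip\noindent\emph{Assertion 1.} Only sufficiency remains. In a strictly convex norm, $\|p\|=\|q\|=r$ and $\|p+q\|=2r$ force $p=q$. So Lemma~\ref{flat} shows that no run can fail.

\smallskip\noindent\emph{Assertion 2.} If the norm is not strictly convex, some supporting hyperplane of the unit ball contains two distinct extreme points $p_1,p_2$ of the ball. Then $\|\alpha p_1+\beta p_2\|=\alpha+\beta$ for $\alpha,\beta\ge0$.

Suppose the network is consensual and polarizable, and put $\rho=|h-Sh|$. Taking the union of sufficiently late parts of the negligible sets $\{\rho>1/k\}$, we obtain $N\subset(v_0,\infty)$ with $\pi(N)\le1/4$ such that $\rho(v)\to0$ outside $N$. Let $n_k$ be the number of $v>v_0$ outside $N$ with $2\rho(v)>2^{-k}$, and put
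\[
\vartheta(t)=\sum_{k\ge1}\frac{2^{-k-3}}{1+n_k}\max\{t-2^{-k},0\},\qquad t\ge0.
\]
This function is continuous and increasing, $0<\vartheta(t)\le t/8$ for $t>0$, and the sum of $\vartheta(2\rho(v))$ over $v>v_0$ outside $N$ is at most $1/4$. For $l=1,2$ and $i\in I_l$ define
\[
\Delta_l(x)=\|x\|+\|x-p_l\|-1,\qquad M_i(x)=\big(\|x\|-\vartheta(\Delta_l(x))\big)p_l,
\]
and let the other maps be the identity. Because $p_l$ is extreme, $\Delta_l$ vanishes on the segment $[0,p_l]$ and is positive elsewhere. Points of the segment are fixed. For any other $x$ we have $M_i(x)=tp_l$ with $1-\|x-p_l\|<t<\|x\|$, and hence $|t-s|<\|x-sp_l\|$ for all $s\in[0,1]$. So $M_i$ is a paracontraction with $\F_i=[0,p_l]$, and $\F=\{0\}$.

Start at $v_0$ with all states equal to $p_1$. By induction, using $\Delta_l(x)\le2\|x\|$, we have $x(v)=\alpha(v)p_1+\beta(v)p_2$ with $0\le\alpha\le1-h$ and $0\le\beta\le h$. If $a(v)\in I_l$, then $z(v)$ is within $\rho(v)$ of $[0,p_l]$, so $\Delta_l(z(v))\le2\rho(v)$. Therefore, for all $v>v_0$,
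\[
\|x(v)\|\ge\sum_ws(v,w)\|x(w)\|-\vartheta(2\rho(v)).
\]
Stopping the walk when it enters $N$ or $[1,v_0]$ gives $\|x(v)\|\ge1-H_N(v)-1/4$. Thus $\limsup\|x(v)\|\ge1/2$, and the network is not convergent.

\smallskip\noindent\emph{Assertion 3.} Suppose a run fails in the $\infty$-norm on a consensual, inclusive network. We show that the network is polarizable. Apply Lemma~\ref{limit} and let $U=\{i:\F_i\ne\R^n\}$. This set is nonempty because $\LL$ misses $\F$. For $i\in U$, Lemma~\ref{cube} gives a sign vector $\sigma_i$ with $\emptyset\ne\G_i\subset\{\pm r\sigma_i\}$. If all $\sigma_i$ spanned the same diagonal, Lemma~\ref{flat} would be violated by any $p\in\LL\cap\G_j$ with $j\in U$, since the only candidate for $q$ would be $-p$. So we may split $U$ into nonempty sets $I_1,I_2$ which have no diagonal in common.

Fix $l\in\{1,2\}$ and put
\[
\omega(x)=\min_{i\in I_l}\frac{nr-|\sigma_i'x|}{2r}.
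\]
This function is concave and is nonnegative on the ball of radius $r$. It vanishes on $\G_i$ for $i\in I_l$, and is at least one on $\G_j$ for $j\in U\setminus I_l$. By Lemma~\ref{limit}, the set $N$ of events $w$ with $a(w)\in U\setminus I_l$ and $\omega(x(w))<1/2$ is negligible. Given $\delta>0$, choose $b$ later than the start $b_0$ of the run so that $\omega(x(w))\ge-\delta$ for $w>b$, and so that $A=N\cap(b,\infty)$ has $\pi(A)<\delta$.

Let $v>b$ have its owner in $I_l$. Let $W$ be the first event on the walk from $v$, other than $v$, which is owned by a member of $U$ or lies in $[1,b_0]$. The maps outside $U$ are the identity, so $z(v)=\mathrm E\,x(W)$. Likewise $Sh(v)=\mathrm E\,h(W)$. By Assertion~3 of Lemma~\ref{walk}, $\Pr(W\le b)\to0$ as $v\to\infty$. Let $\lambda$ be the probability that $W>b$, $W\notin N$ and $a(W)\notin I_l$. Jensen's inequality gives $\omega(z(v))\ge\lambda/2-\delta-o(1)$, and therefore
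\[
|h(v)-Sh(v)|\le\lambda+H_A(v)+o(1)\le2\omega(z(v))+2\delta+H_A(v)+o(1).
\]
Outside a negligible set of such $v$ we have $\omega(z(v))\le\delta$ by Lemma~\ref{limit}, and $H_A(v)\le2\delta$ by Assertion~2 of Lemma~\ref{walk} applied to $-H_A$. Since $\delta$ and $l$ are arbitrary, and $h=Sh$ at events owned outside $U$, it follows that $h-Sh\ess0$.
\qed

It remains to apply the criteria to particular networks.

\pf{Corollary~\ref{graphs}}
Fix an event $w=(j,s)$. For $t\ge s$ let $\phi_i(t)=H_{\{w\}}(i,t)$, which is an entry of a backward product of the weight matrices. Let $R(t)=\{i:\phi_i(t)>0\}$. Because of the self-arcs, $R(t)$ never shrinks. If $w$ has tag $I$ and $t$ is the first time at which $R(t)$ meets $I$, then
\begin{equation}\label{first}
d(i,t)\ge\phi_i(t),\qquad i\in R(t)\cap I.
\end{equation}
Note also that a negligible set contains only finitely many events whose influence exceeds a given positive number.

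For Assertion~1 we use an estimate of \citet{Lorenz}. If no arc of $\mathbb N(t)$ leaves $R(t)$, then none enters it, and the least positive $\phi_i$ does not decrease. Otherwise $R$ grows, and the least positive $\phi_i$ is multiplied by at least $\gamma$. So all positive $\phi_i(t)$ are at least $\gamma^{m-1}$. If the recurring arcs form a strongly connected graph, then eventually $R(t)=\m$. It follows that the network is consensual and that every event has influence at least $\gamma^{m-1}$. By \eqref{first}, every complete tagging has infinitely many doses of at least $\gamma^{m-1}$, so the network is not evasive. If instead the recurring arcs do not form a strongly connected graph, some set of agents in $\II$ eventually reads nobody outside it. Give these agents identity maps and the others the zero map. A run which starts late from a nonzero consensus then fails.

For Assertion~2, recall that a product of $m-1$ weight matrices with self-arcs and strongly connected graphs is positive, so here its entries are at least $\gamma^{m-1}$. Hence the network is consensual. Moreover, for each of the given times $t$, all events at times $t,\ldots,t+m-1$ have influence at least $\gamma^{2m-2}$. In a complete tagging, $(1,t)$ is tagged for all large such $t$. By \eqref{first}, one of these events then has dose at least $\gamma^{m-1}$. So the network is not evasive.
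\qed

\pf{Proposition~\ref{examples}}
The first network uses agent~3 as a messenger, in the manner of the examples of \citet{Moreau} and \citet{BHOT}. It runs in stages $k=1,2,\ldots$. Let $i_k=1$ for odd $k$ and $i_k=2$ for even $k$. Let $n_k=\lceil\log_2(k+1)\rceil$ and $\delta_k=2^{-n_k}$. Stage $k$ consists of $n_k$ steps with an arc from $i_k$ to $3$, followed by one step with an arc from $3$ to $i_k$. The only other arcs are the self-arcs, and the weights are equal. Note that $\delta_k\to0$, while the sums of $\delta_k$ over odd $k$ and over even $k$ diverge.

With identity maps, let $\alpha_k=x_{i_k}-x_3$ and $\beta_k=x_{i_{k+1}}-x_3$ at the start of stage $k$. Then
\[
\alpha_{k+1}=\beta_k-(1-\delta_k)\alpha_k,\qquad\beta_{k+1}=\delta_k\alpha_k/2 .
\]
So $|\alpha_k|+|\beta_k|$ decreases by at least $\delta_k|\alpha_k|/2$ in stage $k$, and $\beta_k\to0$. Hence $|\alpha_k|$ converges, and its limit must be zero. The network is therefore consensual.

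To see that it is inclusive, it suffices to hold one agent at zero, start the others in $[0,1]$, and check that all states tend to zero. If agent~3 is held, $x_{i_k}$ is halved in stage $k$. If agent~1 is held, each even stage replaces $x_2$ by at most $(1-\delta_k/2)x_2+\delta_k\delta_{k-1}/2$, so $x_2\to0$ and then $x_3\to0$. The case of agent~2 is symmetric. Finally, with $I_1=\{1\}$ and $I_2=\{2\}$ we have $|h-Sh|\le\delta_k$ in stage $k\ge2$, so the network is polarizable. Theorem~\ref{other} now gives Assertion~1.

In the second network, stage $k$ is devoted to a pair of agents $\{i,j\}$, the three pairs being taken cyclically. Let $l$ be the third agent and now put $\delta_k=1/(k+3)$. The stage begins with $\delta_k^{-2}$ slow steps, in which all off-diagonal weights equal $\delta_k$. It ends with one step in which $i$ and $j$ average their two states with equal weights, while $l$ reads only itself. This network is consensual and its matrices are doubly stochastic, so every event has influence $1/3$ and the network is inclusive. It is not polarizable, because $|h-Sh|=1/2$ whenever a member of $I_1$ is paired with a member of $I_2$.

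In stage $k$, tag the events of $i$ and $j$ with $\{l\}$, and those of $l$ with $\{i,j\}$. An agent carries none of the three dyes which it removes, so the dose in a slow step is at most $6\delta_k$. In the last step, $l$ receives no dose, and neither $i$ nor $j$ carries the dye $\{i,j\}$. The other dyes which $i$ or $j$ removes are not issued in this stage, so each slow step has multiplied their largest concentration by at most $1-\delta_k$. These concentrations are therefore at most $e^{-1/\delta_k}$. Thus $d\to0$ and the network is evasive. Theorems~\ref{main} and~\ref{other} give Assertion~2.
\qed

\section{Concluding Remarks}

For a fixed number of agents, the class of convergent networks is largest for strictly convex norms and smallest for the $1$-norm in dimension $2^m-1$. Among norms which are not strictly convex, it is largest for the $\infty$-norm with $n\ge3$. Additional communication can be harmful: if the slow steps are deleted from the second network of Proposition~\ref{examples}, what remains is convergent for every norm by Corollary~\ref{graphs}.

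We have not identified the class belonging to every individual norm. For example, we do not know it for the $1$-norm in dimensions $2\le n<2^m-1$, nor whether the dimension in Theorem~\ref{main} can be made polynomial in $m$. The failing runs constructed here use maps which need not be nonexpansive, and it is open to us whether a weaker condition suffices for nonexpansive paracontractions.

\begin{thebibliography}{99}

\bibitem[Bertsekas and Tsitsiklis(1989)]{BT}
D.~P. Bertsekas and J.~N. Tsitsiklis.
\emph{Parallel and Distributed Computation: Numerical Methods}. Prentice Hall, 1989.

\bibitem[Blackwell(1945)]{Blackwell}
D.~Blackwell. Finite non-homogeneous chains.
\emph{Annals of Mathematics}, 46:594--599, 1945.

\bibitem[Blondel et~al.(2005)]{BHOT}
V.~D. Blondel, J.~M. Hendrickx, A.~Olshevsky, and J.~N. Tsitsiklis.
Convergence in multiagent coordination, consensus, and flocking.
In \emph{Proc. IEEE Conference on Decision and Control}, 2005.

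\bibitem[Bolouki and Malham\'e(2013)]{BM}
S.~Bolouki and R.~P. Malham\'e.
Consensus algorithms and the decomposition-separation theorem. arXiv:1303.6674, 2013.

\bibitem[Boltyanski et~al.(1997)]{BMS}
V.~Boltyanski, H.~Martini, and P.~S. Soltan.
\emph{Excursions into Combinatorial Geometry}. Springer, 1997.

\bibitem[Doob(1984)]{Doob}
J.~L. Doob. \emph{Classical Potential Theory and Its Probabilistic Counterpart}. Springer, 1984.

\bibitem[Elsner et~al.(1992)]{EKN}
L.~Elsner, I.~Koltracht, and M.~Neumann.
Convergence of sequential and asynchronous nonlinear paracontractions.
\emph{Numerische Mathematik}, 62:305--319, 1992.

\bibitem[Fullmer, Liu and Morse(2016)]{FLM16}
D.~Fullmer, J.~Liu, and A.~S. Morse.
An asynchronous distributed algorithm for computing a common fixed point of a family of paracontractions.
In \emph{Proc. IEEE Conference on Decision and Control}, 2016.

\bibitem[Fullmer, Liu and Morse(2019)]{FLM19}
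D.~Fullmer, J.~Liu, and A.~S. Morse.
Necessary conditions and sufficient conditions for finding a common fixed point of a family of maps using a distributed algorithm.
In \emph{Proc. IEEE Conference on Decision and Control}, 2019.

\bibitem[Fullmer and Morse(2018)]{FM}
D.~Fullmer and A.~S. Morse.
A distributed algorithm for computing a common fixed point of a finite family of paracontractions.
\emph{IEEE Transactions on Automatic Control}, 63, 2018. arXiv:1703.05233.

\bibitem[Fullmer, Wang and Morse(2016)]{FWM}
D.~Fullmer, L.~Wang, and A.~S. Morse.
A distributed algorithm for computing a common fixed point of a family of paracontractions.
arXiv:1602.01483, 2016.

\bibitem[Lorenz(2005)]{Lorenz}
J.~Lorenz. A stabilization theorem for dynamics of continuous opinions.
\emph{Physica A}, 355:217--223, 2005.

\bibitem[Moreau(2005)]{Moreau}
L.~Moreau. Stability of multiagent systems with time-dependent communication links.
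\emph{IEEE Transactions on Automatic Control}, 50:169--182, 2005.

\bibitem[Nedi\'c and Liu(2017)]{NL}
A.~Nedi\'c and J.~Liu. On convergence rate of weighted-averaging dynamics for consensus problems.
\emph{IEEE Transactions on Automatic Control}, 62:766--781, 2017.

\bibitem[Proskurnikov et~al.(2020)]{PCC}
A.~V. Proskurnikov, G.~Calafiore, and M.~Cao.
Recurrent averaging inequalities in multi-agent control and social dynamics modeling.
\emph{Annual Reviews in Control}, 49, 2020. arXiv:1910.14465.

\end{thebibliography}

\end{document}
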